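# Per-parameter Time Scales Outscale Dimension-adapted Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the power law random features model with spectrum $j^{-2\alpha}$, $2\alpha>1$, Ferbach et al. showed that constant momentum scales like SGD, while $t$ steps of their scheduled method DANA are worth $t^{2-1/(2\alpha)}$ steps of SGD. We show that much more is possible when the $d$ parameters do not share their hyperparameters. Give each parameter its own constant learning rate and momentum, chosen without looking at the features. Then $t$ steps are worth $t^{\kappa^\star}$, where $\kappa^\star=\min\{2,2\alpha\}$. This takes one buffer, batch size one and, in general, a decay of order $1/t$ on the weights and the buffer. For $\alpha\le1$, no algorithm given the same samples improves the loss by more than logarithmic factors. For $\alpha>1$, no linear method improves the exponent $2$ uniformly over power law spectra, even with matrix coefficients. The buffer can also be removed. SGD with signed per-parameter learning rates and weight decays has no optimizer state, and its $t$ steps are worth $\min\{t^{\kappa^\star},t\sqrt d\}$. It is therefore optimal for $\alpha\le3/4$, and we prove that the factor $\sqrt d$ is sharp.

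## 1. Introduction

The loss of a model with $d$ parameters trained on $t$ samples often follows a sum of powers of $t$ and $d$. Ferbach et al. [1] showed that the optimizer can change these powers. On the power law random features (PLRF) model, they describe an optimizer by a time change $\vartheta(t)$, the number of SGD steps that its first $t$ steps are worth. Constant momentum (SGD-M) has $\vartheta(t)\asymp t$. Dimension-adapted Nesterov acceleration (DANA) approaches $\vartheta(t)=t^{2-1/(2\alpha)}$.

Larger exponents have required more memory. Yarotsky's corner algorithms [4] approach $t^{\min\{2,2\alpha\}}$ for sufficiently rough targets, using infinitely many buffers. With finitely many buffers and constant scalar coefficients, there is no gain at all [5]. In all of these results, every parameter follows the same update rule. A wide model, however, can represent each well-learned function in many ways. This suggests a question:

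> *Can the redundancy of a wide model take the place of the optimizer's memory?*

We show that it can, and we determine how far this goes.

**Outscaling.** We use the terminology of [1]. In the *training regime* $t\asymp d^\ell$, a loss of order $d^{-e+o(1)}$ has *loss exponent* $e$. Of two algorithms, the one with the larger exponent *outscales* the other.

Let $g_t$ be the gradient at $\theta_t\in\mathbb R^d$ on one fresh sample. Let $\Gamma$ and $\Delta$ be constant diagonal matrices, and let $\delta\in\{0,2\}$. Starting from $\theta_0=0$ and $y_0=g_0$, we study *heterogeneous momentum*
$$
y_t=\tfrac{t}{t+\delta}(I-\Delta)y_{t-1}+g_t,\qquad \theta_{t+1}=\tfrac{t+1}{t+1+\delta}\,(\theta_t-\Gamma y_t),\tag{Het-M}
$$
and *heterogeneous SGD*, which stores nothing besides $\theta_t$:
$$
\theta_{t+1}=\tfrac{t+1}{t+1+\delta}\big((I-\Delta)\theta_t-\Gamma g_t\big).\tag{Het-SGD}
$$
For $\delta=0$, Het-M is ordinary SGD-M with parameter groups and no schedule. Taking $\delta=2$ adds a common decay of about $2/t$.

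**Main Contributions.** For $2\alpha>1$, we give explicit $\Gamma,\Delta$ with which Het-M attains the time change $t^{\kappa^\star}$, $\kappa^\star=\min\{2,2\alpha\}$, and Het-SGD attains $\min\{t^{\kappa^\star},t\sqrt d\}$ (Theorem 3.1). Since $\kappa^\star>2-1/(2\alpha)$, Het-M outscales DANA with the same memory and the same order of cost per step.

We then prove a lower bound for each of the three limits $t^{2\alpha}$, $t^2$ and $t\sqrt d$ (Theorem 3.2). The first holds for all algorithms, the second for all linear methods, and the third for all stable choices in Het-SGD. We also derive the compute-optimal exponents (Section 4.1).

The proofs treat the discrete iterations and the random matrix directly, without an ODE model or a deterministic equivalent. Appendix A discusses earlier work and the ideas borrowed from it.

## 2. The power law random features model (PLRF)

In the PLRF model [2, 3], a sample $x\sim N(0,D)$ in $\mathbb R^v$ has label $\langle x,b\rangle$ and features $W^\top x\in\mathbb R^d$. Here $D=\operatorname{diag}(\lambda_j)$, and the entries of $W$ are independent $N(0,1/d)$. With $A=D^{1/2}W$ and $f=D^{1/2}b$, the loss and the stochastic gradient are
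$$
P(\theta)=\|A\theta-f\|^2,\qquad g_t=A^\top z_tz_t^\top(A\theta_t-f),\qquad z_t\sim N(0,I_v).
$$
We write
$$
\nu=2\alpha,\qquad \rho=2\alpha+2\beta-1,\qquad \mathscr P(t)=\mathbb E[P(\theta_t)\mid W].
$$

**Assumption 1 (Data and targets).** We have $\nu>1$, $\rho>0$, and $rd\le v<\infty$ for a fixed $r>1$. An instance $(D,f)$ is *admissible* if $\frac12\le j^\nu\lambda_j\le2^\nu$ and $|f_j|\le j^{-\alpha-\beta}$ for all $j$. The *standard* instance, studied in [1], has $\lambda_j=j^{-\nu}$ and $f_j=j^{-\alpha-\beta}$.

## 3. Frequency-domain analysis of per-parameter algorithms

Fix an exponent $\kappa\in[1,\kappa^\star]$, a base learning rate $\gamma$, and a longest time scale $M=2^m$. Split the parameters into groups $0,\dots,m$ of size $p=\lfloor d/(m+1)\rfloor$, independently of $W$. Leftover parameters stay at zero. Assign the following hyperparameters, where $T$ is the training horizon.

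| Algorithm | Group | Entry of $\Delta$ | Entry of $\Gamma$ | $M$ is the largest power of two with |
|---|---|---|---|---|
| Het-M | $0\le k\le m$ | $2^{-k}$ | $\gamma\,2^{-k(2-\kappa)}$ | $M^\kappa\le d^\nu$ |
| Het-SGD | $k=0$ | $0$ | $\gamma\sum_{i=0}^m2^{i(\kappa-1)}$ | $M^\kappa\le d^\nu$, $M^{\kappa-1}\le\sqrt d$, $M\le T$ |
| | $1\le k\le m$ | $2^{-k}$ | $-\gamma(1-2^{-k})2^{k(\kappa-1)}$ | |

For $\kappa=2$, Het-M uses a single learning rate, and only the momentum varies between groups. In Het-SGD, every group but one performs gradient *ascent* with weight decay.

**Random matrix theory of the groups.** Let $W^{(k)}$ be the columns of $W$ in group $k$, and set
$$
S_k=\tfrac dp\,W^{(k)}W^{(k)\top},\qquad K_k=D^{1/2}S_kD^{1/2}.
$$
In generating functions, Het-M maps residuals to predictions through the operator $G(w)=\sum_kh_k(w)K_k$, where $h_k$ is the transfer function of one heavy ball.

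Each $K_k$ has mean $D$. If all of them equalled $D$, the model would run a scalar method with $m+1$ buffers. Its transfer function $\sum_kh_k$ is a dyadic version of Yarotsky's corner filter, which behaves like $(1-w)^{-\kappa}$ [4].

The actual kernels do not commute, and their ranges meet only at zero. Moreover, the slow groups would be unstable if trained alone. The proof shows that, at each frequency, the kernels agree well enough on the modes that are active at that frequency.

### 3.1. Scaling laws on the PLRF

The population bias, embedding bias and model capacity of [1, 2] add up to
$$
\mathscr F(\vartheta)=\vartheta^{-\rho/\nu}+d^{-1}\vartheta^{-1+1/\nu}+d^{-\min\{\rho,\nu\}}.
$$
The laws derived in [1] are $\mathscr F(\vartheta)+\vartheta^{-2+1/\nu}$. They have $\vartheta=t$ for SGD and SGD-M, and $\vartheta=t^{2-1/\nu}$ for the limiting choice of DANA.

**Theorem 3.1 (Upper bounds).** There are constants $q,C$, depending only on $\alpha,\beta$, with the following property. Let $\gamma=(\log d)^{-q}$, $\kappa\in[1,\kappa^\star]$ and $T\ge1$, and let $d$ be large. For every admissible instance, each statement below holds with probability at least $1-e^{-\log^2d}$ over $W$.

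1. Het-M with $\delta=2$ satisfies, for all $t\ge1$,
$$
\boxed{\ \mathscr P(t)\le(\log d)^C\big(\mathscr F(t^\kappa)+t^{-2\kappa}\big).\ }
$$
2. Het-M with $\delta=0$ satisfies $\mathscr P(t)\le(\log d)^C\big(\mathscr F(t^\kappa)+t^{-2+\kappa/\nu}\big)$ for all $t\ge1$.
3. Het-SGD with $\delta=2$ satisfies $\sup_t\mathscr P(t)\le(\log d)^C$ and
$$
\mathscr P(T)\le(\log d)^C\big(\mathscr F(\vartheta)+\vartheta^{-2}\big),\qquad \vartheta=\min\{T^\kappa,\,T\sqrt d\}.
$$

A *linear method* is a recursion $\theta_t=\sum_{s<t}H_{ts}g_s$ with deterministic matrices $H_{ts}\in\mathbb R^{d\times d}$. This class allows any number of buffers, any per-parameter schedules, mini-batches and averaging. We call an algorithm *stable up to time $t$* if $\max_{s\le t}\mathscr P(s)\le d$ with probability at least $0.99$.

**Theorem 3.2 (Lower bounds).** Fix $\ell,\epsilon>0$. There is $c>0$ such that, for large $d$, each bound below holds with probability at least $c$ over $W$.

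1. *All algorithms.* Let $t\ge1$, and let $\theta_t$ be any randomized function of $t$ independent feature–label pairs. On the standard instance,
$$\mathscr P(t)\ge c\big(\mathscr F(t^\nu)+t^{-2\nu}\big).$$
2. *Linear methods.* Let $t=\lceil d^\ell\rceil$. For every linear method there is an admissible instance on which
$$\mathscr P(t)\ge d^{-\epsilon}\mathscr F(t^2).$$
3. *No optimizer state.* Let $t=\lceil d^\ell\rceil$. Run Het-SGD on the standard instance with any deterministic real diagonal $\Gamma$ and diagonal $0\preceq\Delta\preceq I$. If it is stable up to time $t$, then
$$\mathscr P(t)\ge d^{-\epsilon}(t\sqrt d)^{-\rho/\nu}.$$

**Understanding stability.** Each restriction on the hyperparameters has its own cause. The condition $\kappa\le2$ keeps the phase lag of $\sum_kh_k$ below $\pi$. The condition $\kappa\le\nu$ keeps the number $t^{\kappa/\nu}$ of active modes below the number of samples. In Het-SGD, large positive and negative learning rates cancel only to relative precision $d^{-1/2}$, which gives the condition $M^{\kappa-1}\le\sqrt d$.

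## 4. Using width to outscale DANA

**Het-M outscales DANA for all $2\alpha>1$.** Take $\kappa=\kappa^\star$ and $\delta=2$. Every $t$-dependent term in Theorem 3.1(1) is polynomially smaller than its counterpart for DANA. The loss exponent is therefore strictly larger in every regime where DANA has not already reached the capacity term.

For $\alpha\le1$, Theorem 3.2(1) matches the upper bound up to logarithms for every $\beta$ and $t$. For $\alpha>1$, Theorem 3.2(2) matches the exponent of $\mathscr F(t^2)$.

**Constant momentum can outscale DANA.** With $\delta=0$ there is no schedule at all. For $\beta\le\alpha$, choose $\kappa=\min\{2,\,2\alpha,\,2\alpha/(\alpha+\beta)\}$. The last term in Theorem 3.1(2) is then at most the population bias. This $\kappa$ is the supremum obtained in [4] with infinite memory. It exceeds DANA's exponent whenever $\beta<\alpha/(4\alpha-1)$.

**SGD without state is optimal up to $\alpha=3/4$.** If $\nu\le3/2$, then $\min\{t^\nu,t\sqrt d\}\ge\min\{t,d\}^\nu$. Hence Het-SGD also matches the lower bound for all algorithms. For $\alpha>3/4$ and $\beta<1/2$, Theorem 3.2(3) shows that Het-M outscales every stable Het-SGD in the regime $t\asymp d$.

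### 4.1. Compute-optimal regime

Let $\mathfrak f=td$ be the compute budget, and put $\bar\rho=\min\{\rho,4\alpha\}$. Optimizing over the training regime gives Het-M the following exponents in $\mathfrak f$ (Appendix F).

| Region | Loss exponent | Optimal $\ell$ | Optimal among |
|---|---|---|---|
| $\alpha\le1,\ \beta\le\frac12$ | $\rho/2$ | $1$ | all algorithms |
| $\alpha\le1,\ \beta>\frac12$ | $\bar\rho/(\bar\rho+2-2\alpha)$ | $1/(\bar\rho+1-2\alpha)$ | all algorithms |
| $\alpha>1$ | $\min\{\rho,2\alpha\}/(1+\alpha)$ | $\alpha$ | linear methods, over admissible instances |

The next table compares these exponents with the formulas of [1].

| $(\alpha,\beta)$ | SGD, SGD-M | DANA | Het-M |
|---|---|---|---|
| $(0.6,\,1.2)$ | 0.583 | 0.628 | 0.750 |
| $(1,\,0.3)$ | 0.533 | 0.686 | 0.800 |
| $(1,\,0.7)$ | 0.706 | 0.878 | 1.000 |
| $(2,\,1)$ | 0.833 | 1.217 | 1.333 |

**Compute-optimality main takeaways.** In [1], DANA moves the optimum away from the Chinchilla allocation $t\asymp d$. For $\alpha\le1$ and $\beta\le\frac12$, the optimal algorithm restores that allocation.

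For $\beta\le\frac12$, the best exponent of stable Het-SGD is exactly $\rho/\max\{2,2\alpha+\frac12\}$. This exceeds DANA's exponent for $\alpha<(2+\sqrt2)/4\approx0.85$.

**Conclusion, limitations and future work.** On the PLRF, width can replace all momentum buffers but one, and for $\alpha\le3/4$ it can replace the last one too. The results are asymptotic. The powers of $\log d$ are not optimized, and we report no experiments. Like DANA-decaying, the construction uses the value of $\alpha$, and we do not treat $2\alpha\le1$.

The lower bounds concern algorithms that are not given $W$ itself. One gap remains for linear methods: when $\alpha>1$, we do not match the term $t^{-4}$ in Theorem 3.1(1). That term matters only if $\beta>\alpha+\frac12$ and $\ell<\alpha/(2\alpha+1)$, so it does not affect the compute-optimal exponents. It is open whether the same redundancy can be used when features are learned.

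# Appendix

**Outline of the appendix.** Appendix A reviews related work. Appendix B reduces the loss to a Volterra inequality. Appendices C and D prove Theorem 3.1, Appendix E proves Theorem 3.2, and Appendix F derives the compute-optimal curves.

**Notation.** Throughout, $d$ is large and $L=\log d$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta$, and in Appendix E also on $r,\ell,\epsilon$. We write $X\lessapprox Y$ for $X\le L^CY$. *This exponent $C$ does not depend on $q$*, which is chosen last.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The projections $\Pi_{\le n}$ and $\Pi_{>n}$ keep the first $n$ and the remaining coordinates, and $f_{\le n}=\Pi_{\le n}f$, $f_{>n}=\Pi_{>n}f$. The rows of $W$ are $W_j$. A power series $F(w)$ has coefficients $F_t$.

## A. Related Work

**Scaling laws for momentum.** The phases of SGD on the PLRF were found in [2] and extended to momentum in [1]. Later work studies optimal schedules [8], large batches [9, 10] and language models [6]. Wan and Fang [7] obtain DANA's factor $2-1/\nu$ in the bias of a discrete method with label noise. They improve on it with a preconditioner of growing rank, which they show is necessary within their class of methods. That class does not include per-parameter momentum.

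**Multiple time scales.** The closest work is [4]. Three ideas come from there: the fractional-power filter, its approximation by geometrically spaced buffers, and the constraints $\kappa\le2$, $\kappa\le\nu$. That paper treats scalar coefficients at infinite width, under a spectral approximation of the noise. Its exponent is further limited by $2\alpha/(\alpha+\beta)$. Several buffers per parameter also appear in [11, 12], and adaptive momentum coefficients in [13]. Arora et al. [14] observed that overparameterization by depth can imitate momentum.

What is new here is that independent groups of features can realize the filter with one buffer or none, together with the resulting finite-width laws and their limits.

**Other ingredients.** Weight decay of order $1/t$ is used in [6, 15]. Here it removes the limit $2\alpha/(\alpha+\beta)$. Comparing regularized kernels is standard for random features [16].

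Theorem 3.2(1) uses a familiar rotation argument, as in [18], and rates of this form are known for ridge regression [17]. We prove it to certify optimality. For scalar coefficients, the $t^2$ barrier is classical [19]. Theorem 3.2(2) covers coefficients that do not commute with the Hessian. The proof of Theorem 3.2(3) adapts the known fact that real Vandermonde matrices have small numerical rank [20].

## B. Deriving the Volterra inequality

Define formal power series
$$
G(w)=\begin{cases}\dfrac{w}{1-w}\,A\Gamma\big(I-w(I-\Delta)\big)^{-1}A^\top&\text{for Het-M},\\[2mm] w\,A\Gamma\big(I-w(I-\Delta)\big)^{-1}A^\top&\text{for Het-SGD},\end{cases}
$$
$$
R=(I+G)^{-1},\qquad U=I-R=RG,\qquad V=-(1-w)^{-1-\delta}Rf.
$$
Let $\omega_t=\binom{t+\delta}{t}$, so that $\sum_t\omega_tw^t=(1-w)^{-1-\delta}$. Set $Q_t=\omega_t^2\mathscr P(t)$.

**Lemma B.1.** For any diagonal $\Gamma,\Delta$,
$$
\|V_t\|^2+\sum_{s<t}\|U_{t-s}\|_F^2\,Q_s\ \le\ Q_t\ \le\ \|V_t\|^2+2\sum_{s<t}\|U_{t-s}\|_F^2\,Q_s.\tag{B.1}
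$$

*Proof.* We have $\omega_{t-1}/\omega_t=t/(t+\delta)$. So $\omega_t\theta_t$ and $\omega_ty_t$ obey the recursions with $\delta=0$, driven by $\omega_tg_t$.

Put $u_t=\omega_t(A\theta_t-f)$ and $\xi_t=(z_tz_t^\top-I)u_t$. Then $\omega_tg_t=A^\top(u_t+\xi_t)$, and the generating functions satisfy
$$
u=-G(u+\xi)-(1-w)^{-1-\delta}f.
$$
Since $U_0=0$, this gives $u_t=V_t-\sum_{s<t}U_{t-s}\xi_s$.

Given $W$, the $\xi_s$ are martingale differences. By Wick's formula their conditional covariance is $\|u_s\|^2I+u_su_s^\top$, which lies between $\|u_s\|^2I$ and $2\|u_s\|^2I$. Taking second moments proves the claim. ∎

For the hyperparameters of Section 3, note that $m\le CL$. Put
$$
\eta=\frac{\gamma p}{d},\qquad \eta_k=\eta\,2^{k(\kappa-1)},\qquad \mu_k=1-2^{-k},
$$
$$
\psi_k=\frac{\eta_k\mu_kw}{1-\mu_kw},\qquad h_k=\frac{\eta_k2^{-k}w}{(1-w)(1-\mu_kw)}=\frac{\eta_kw}{1-w}-\psi_k,\qquad h=\sum_{k=0}^mh_k.
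$$
Let $K_*=\sum_k\eta_kK_k/\sum_k\eta_k$ for Het-M, and $K_*=K_0$ for Het-SGD. Since $\psi_0=0$, both algorithms satisfy
$$
G=\frac{w\sum_k\eta_k}{1-w}K_*-\sum_k\psi_kK_k=hK_*-\sum_k\psi_k(K_k-K_*).\tag{B.2}
$$
Het-M also satisfies
$$
G=\sum_kh_kK_k=hK_*+\sum_kh_k(K_k-K_*).\tag{B.3}
$$

## C. Estimating the resolvent

### C.1. The group kernels

For $a>0$, let $\Sigma_a=aD(I+aD)^{-1}$. Then $\|\Sigma_a\|\le1$, and comparison with an integral gives $\operatorname{tr}\Sigma_a\le Ca^{1/\nu}$. Define
$$
Z_k(a)=\Sigma_a^{1/2}(S_k-I)\Sigma_a^{1/2}=a(I+aD)^{-1/2}(K_k-D)(I+aD)^{-1/2}.
$$

**Lemma C.1.** With probability at least $1-e^{-L^2}$, the following hold for all $k$, $0<a\le d^\nu$ and $1\le n\le d$:
$$
\|Z_k(a)\|\lessapprox\sqrt{\frac{a^{1/\nu}}d},\qquad \|Z_k(a)\|_F\lessapprox\frac{a^{1/\nu}}{\sqrt d},\qquad \big\|\Sigma_{n^\nu}^{1/2}(S_k-I)b_{\le n}\big\|^2\lessapprox\frac{n\|b_{\le n}\|^2}d.
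$$

*Proof.* First take $a=n^\nu$. By [21], for $u\ge1$ the sample covariance $\hat\Sigma$ of $p$ independent $N(0,\Sigma)$ vectors satisfies
$$
\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{x,\sqrt x\},\qquad x=\frac{\operatorname{tr}\Sigma/\|\Sigma\|+u}{p},
$$
with probability at least $1-e^{-u}$. With $\Sigma=\Sigma_a$ and $u=L^3$, this gives the first bound.

By Wick's formula, $\|Z_k(a)\|_F^2$ has mean at most $2(\operatorname{tr}\Sigma_a)^2/p$. The third quantity has mean at most $2\|b_{\le n}\|^2\operatorname{tr}\Sigma_a/p$. Both are nonnegative Gaussian polynomials of degree four. Hypercontractivity [22] gives $\|X\|_{L^u}\le Cu^2\,\mathbb EX$ for such a polynomial. So $X\lessapprox\mathbb EX$ except with probability $e^{-L^3}$. Take a union bound over $k$ and $n$.

For other $a\ge1$, use $\Sigma_a\preceq\Sigma_{n^\nu}$ with $n=\lceil a^{1/\nu}\rceil$. For $a<1$, use $\Sigma_a\preceq Ca\Sigma_1$. ∎

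We work on this event until the end of Appendix D. Put $a_*=\eta^{1/2}d^\nu$. The matrix $K_*$ is a convex combination of the $K_k$. So for large $q$, the first bound gives $\|K_*\|\le2^\nu+1$ and
$$
\tfrac12(I+aD)\preceq I+aK_*\preceq\tfrac32(I+aD)\qquad(0<a\le a_*).\tag{C.1}
$$

### C.2. The scalar transfer function

Let $\Omega$ be the union of the open discs $|w-w_0|<L^{-2}|1-w_0|$ over all $|w_0|\le1$, $w_0\ne1$. For $w\in\Omega$, write
$$
\tau=\frac1{|1-w|}\ge\frac13,\qquad \vartheta(\tau)=\tau\min\{\tau,M\}^{\kappa-1},\qquad a=\eta\,\vartheta(\tau).
$$

**Lemma C.2.** For large $q$, the following hold on $\Omega$.

1. $|h_k|\le Ca$ and $|\psi_k|\le C\eta M^{\kappa-1}\min\{\tau,M\}$.
2. $|h|\ge ca$ whenever $a\ge1$.
3. $1+\lambda a\le CL\,|1+\lambda h|$ for $0\le\lambda\le2^\nu+1$.

*Proof.* We first work in the unit disc $|w|\le1$. There
$$
\tfrac13(\tau^{-1}+2^{-k})\le|1-\mu_kw|\le\tau^{-1}+2^{-k}.
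$$
This gives the bound on $\psi_k$. It also gives $|w|a_k\le|h_k|\le3a_k$, where
$$
a_k=\frac{\eta\,\tau\,2^{-k(2-\kappa)}}{\tau^{-1}+2^{-k}}.
$$
If $2^k\le\tau$, then $a_k\le\eta\tau2^{k(\kappa-1)}\le a$. Otherwise $\tau<M$, and $a_k\le\eta\tau^22^{-k(2-\kappa)}\le a$. For $\tau\ge1$, the largest $k\le m$ with $2^k\le\tau$ has $a_k\ge a/4$. Call this index $k_0$.

We claim that
$$
\operatorname{dist}\big(h,(-\infty,0]\big)\ge ca\qquad\text{if }\tau\ge100.\tag{C.2}
$$
Put $\zeta=w^{-1}-1$. By conjugation, we may assume $\operatorname{Im}\zeta\ge0$. The number
$$
\eta_k2^{-k}/h_k=w^{-1}-1-\mu_k+\mu_kw
$$
has imaginary part $(1-\mu_k|w|^2)\operatorname{Im}\zeta\ge2^{-k}\operatorname{Im}\zeta$ and modulus $|\zeta||1-\mu_kw|$. Hence
$$
-\operatorname{Im}h_k\ge|h_k|\,\frac{\operatorname{Im}\zeta}{|\zeta|}\,\frac{2^{-k}}{\tau^{-1}+2^{-k}}\ge0.
$$
If $\operatorname{Im}\zeta\ge|\zeta|/10$, the term $k_0$ gives $-\operatorname{Im}h\ge ca$.

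Otherwise $|\operatorname{Re}\zeta|\ge0.99|\zeta|$. Since $|1+\zeta|\ge1$, we also have $\operatorname{Re}\zeta\ge-|\zeta|^2/2$. As $|\zeta|\le1/50$, this forces $\operatorname{Re}\zeta>0$. Each
$$
h_k=\eta_k2^{-k}\frac{1+\zeta}{\zeta(\zeta+2^{-k})}
$$
then has argument of modulus at most $3\arcsin(0.1)<\pi/3$. So $\operatorname{Re}h\ge|h_{k_0}|/2\ge ca$, which proves (C.2).

Now move from $w_0$ to a point $w$ of its disc. This multiplies $1-w_0$ and $1-\mu_kw_0$ by $1+O(L^{-2})$, and $|w|\le2$. So part 1 holds on $\Omega$. If $\tau(w_0)\ge100$, then $h$ changes by $O(a/L)$. So (C.2) holds on $\Omega$ for $\tau\ge200$. This gives part 2, because $a\ge1$ forces $\tau\ge\eta^{-1/2}$.

For part 3 with $\tau\ge200$, combine $|1+\lambda h|\ge c\lambda a$, which follows from (C.2), with $|1+\lambda h|\ge1-CL\lambda a$. For $\tau<200$, both $\lambda a$ and $\lambda|h|$ are at most $CL\eta\le\frac12$. ∎

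### C.3. The matrix transfer function

We measure the cancellation between groups by $\chi(\tau)=1$ for Het-M and $\chi(\tau)=\max\{1,M/\tau\}^{\kappa-1}$ for Het-SGD. Define
$$
\mathscr B(\tau)=\vartheta(\tau)^{-\min\{\rho/\nu,2\}}+\frac{\chi(\tau)^2}{d}\,\vartheta(\tau)^{-1+1/\nu}+d^{-\min\{\rho,\nu\}}.
$$
This function is nonincreasing, and $\mathscr B(1)\le3$. Since $\kappa\le2$, the function $\tau^4\mathscr B(\tau)$ is nondecreasing.

**Proposition C.3.** For large $q$, the resolvent $R$ is analytic on $\Omega$, and
$$
\|U(w)\|_F^2\lessapprox\eta^{1/(2\nu)}\vartheta(\tau)^{1/\nu},\qquad \|R(w)f\|^2\lessapprox\eta^{-2}\mathscr B(\tau).
$$

*Proof.* **Step 1: invertibility.** Put $\bar a=\eta\min\{\tau,M\}^\kappa$, so that $\bar a\le\min\{a,a_*\}$. Use (B.3) for Het-M when $\tau\le M$, and (B.2) in all other cases. Lemma C.2(1) gives
$$
G=hK_*+E,\qquad E=\sum_ke_k(K_k-K_*),\qquad |e_k|\le C\chi\bar a.
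$$
The conditions on $M$ imply
$$
\chi\sqrt{\bar a^{1/\nu}/d}\le C\eta^{1/(2\nu)}.\tag{C.3}
$$
Indeed, when $\chi=1$ this follows from $M^\kappa\le d^\nu$. For Het-SGD on $\frac13\le\tau\le M$, the left side is a monomial in $\tau$, so it suffices to check the endpoints. At $\tau=M$ we have $\chi=1$. At $\tau=\frac13$ we use $M^{\kappa-1}\le\sqrt d$.

Let $N=I+aK_*$. By (C.1), $N\succeq\frac12(I+\bar aD)$. Lemma C.1 and (C.3) then yield
$$
\|N^{-1/2}EN^{-1/2}\|\lessapprox\eta^{1/(2\nu)},\qquad \|N^{-1/2}EN^{-1/2}\|_F\lessapprox a^{1/(2\nu)}.\tag{C.4}
$$
Lemma C.2(3) gives $\|N^{1/2}(I+hK_*)^{-1}N^{1/2}\|\le CL$. For large $q$, a Neumann series shows that $I+G$ is invertible, with
$$
\|N^{1/2}RN^{1/2}\|\le CL.\tag{C.5}
$$
In particular, $\|R\|$, $\|U\|$ and $\|RN^{1/2}\|$ are at most $CL$.

**Step 2: the bound on $U$.** If $a>a_*$, then $\operatorname{rank}U\le d$ gives $\|U\|_F^2\lessapprox d\le\eta^{1/(2\nu)}\vartheta^{1/\nu}$.

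If $a\le a_*$, write $G=hD+h(K_*-D)+E$. By (C.1), Lemma C.1 and (C.4),
$$
\|N^{-1/2}GN^{-1/2}\|_F\lessapprox\|\Sigma_a\|_F+a^{1/\nu}d^{-1/2}+a^{1/(2\nu)}\le Ca^{1/(2\nu)}.
$$
Take $n=\lfloor a^{1/\nu}\rfloor$. Then $\|N^{1/2}\Pi_{>n}\|\le C$ by (C.1). Splitting $U=U\Pi_{\le n}+RG\Pi_{>n}$, we obtain
$$
\|U\|_F\le\sqrt n\,\|U\|+\|RN^{1/2}\|\,\|N^{-1/2}GN^{-1/2}\|_F\,\|N^{1/2}\Pi_{>n}\|\lessapprox a^{1/(2\nu)}.
$$
This implies the claimed bound, since $\eta\le1$.

**Step 3: the bound on $Rf$.** If $a<1$, the bound $\|Rf\|\le CL$ suffices. If $a>a_*$, then (C.5) and (C.1) give
$$
\|Rf\|^2\lessapprox\langle f,(I+a_*D)^{-1}f\rangle\le\frac{\|b_{\le d}\|^2}{a_*}+\|f_{>d}\|^2\lessapprox\eta^{-1/2}d^{-\min\{\rho,\nu\}}.
$$
Here we used $\|b_{\le n}\|^2\lessapprox1+n^{1-2\beta}$ and $\|f_{>n}\|^2\le Cn^{-\rho}$, valid for $1\le n\le d$.

Now let $1\le a\le a_*$. Put $n=\lceil a^{1/\nu}\rceil$ and $x=(hD)^{-1}f_{\le n}$. Then
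$$
Rf=Rf_{>n}+Ux-R(G-hD)x.
$$
By Lemma C.2(2), $\|x\|^2\le Ca^{-2}\sum_{j\le n}j^{2\nu-\rho-1}$. So the first two terms have squared norm $\lessapprox n^{-\min\{\rho,2\nu\}}$.

For the third term, $G-hD$ is a combination of the matrices $K_k-D$ with coefficients of modulus $\lessapprox\chi a$. Moreover,
$$
(K_k-D)x=h^{-1}D^{1/2}(S_k-I)b_{\le n},\qquad D^{1/2}N^{-1}D^{1/2}\preceq\frac2a\Sigma_{n^\nu}.
$$
By (C.5) and the last bound of Lemma C.1,
$$
\|R(G-hD)x\|^2\lessapprox\frac{\chi^2n\|b_{\le n}\|^2}{ad}\lessapprox\frac{\chi^2n^{1-\nu}}d+\frac{\chi^2n}d\,n^{-\rho}.
$$
Finally, $\chi^2n/d\le C$. This is clear if $\chi=1$. Otherwise $a=\bar a$, and (C.3) applies. Substituting $n\asymp(\eta\vartheta)^{1/\nu}$ completes the proof. ∎

## D. Forcing function, kernel function and the loss

**Lemma D.1.** Let $F$ be analytic on $\Omega$, with values in a finite-dimensional normed space. Suppose $\|F(w)\|\le\phi(\tau)$, where $\tau\phi(\tau)$ is nondecreasing. Then $\|F_t\|\le CL^6\phi(2t)/t$ for $t\ge1$.

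*Proof.* Let $|w_0|=e^{-1/t}$, so that $|1-w_0|\ge0.6/t$. On the disc of radius $\frac12L^{-2}|1-w_0|$ about $w_0$, we have $1/(2|1-w_0|)\le\tau\le2t$. Hence $\|F\|\le4t|1-w_0|\phi(2t)$ there. Cauchy's formula now settles $t\le2$.

For $t\ge3$, Cauchy's estimate gives $\|F'''(w_0)\|\le CL^6t\phi(2t)|1-w_0|^{-2}$. Insert this into
$$
t(t-1)(t-2)F_t=\frac1{2\pi i}\oint_{|w_0|=e^{-1/t}}F'''(w_0)\,w_0^{2-t}\,dw_0,
$$
and use $\oint|1-w_0|^{-2}|dw_0|\le Ct$. ∎

Set $\mathscr K(t)=\vartheta(t)^{1/\nu}/t^2$. Proposition C.3 and Lemma D.1 bound the forcing and kernel functions in (B.1):
$$
\|V_t\|^2\lessapprox\eta^{-2}t^{2\delta}\mathscr B(t),\qquad \|U_t\|_F^2\lessapprox\eta^{1/(2\nu)}\mathscr K(t).\tag{D.1}
$$
Because $\kappa\le\nu$, we have $\mathscr K(t)\le t^{-1}\min\{1,M/t\}^{1-1/\nu}$. Thus $\sum_{t\ge1}\mathscr K(t)\le CL$.

*Proof of Theorem 3.1.* Let $\delta=2$. Choose $q$ so large that $2\sum_t\|U_t\|_F^2\le\frac12$. The function $t^4\mathscr B(t)$ is nondecreasing and at least $1$, and $Q_0\le C$. Induction in (B.1) therefore gives $Q_t\lessapprox\eta^{-2}t^4\mathscr B(t)$. That is,
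$$
\mathscr P(t)\lessapprox\eta^{-2}\mathscr B(t).
$$
Once $q$ is fixed, $\eta^{-2}$ is at most a power of $L$.

For Het-M, maximality of $M$ gives $\vartheta(t)\ge\frac14\min\{t^\kappa,d^\nu\}$. For Het-SGD, it gives $\vartheta(T)\ge\frac14\min\{T^\kappa,T\sqrt d,d^\nu\}$, and $\chi(T)=1$. When $\vartheta\ge d^\nu/4$ and $\chi=1$, every term of $\mathscr B$ is at most $Cd^{-\min\{\rho,\nu\}}$. Together with $\mathscr B(t)\le3$, this proves parts 1 and 3.

For part 2, let $\delta=0$ and $\chi=1$. Put $\Phi=\mathscr B+\mathscr K$, with $\Phi(0)=\Phi(1)$. We claim that
$$
\sum_{s<t}\mathscr K(t-s)\Phi(s)\le CL\,\Phi(t).\tag{D.2}
$$
The terms with $s\ge t/2$ have $\Phi(s)\le16\Phi(t)$, so they contribute at most $CL\Phi(t)$. The other terms have $\mathscr K(t-s)\le4\mathscr K(t)$.

To sum those other terms, note that $\log\vartheta(s)$ is concave in $\log s$. So $s\mathscr B(s)$ is convex in $\log s$, and $s\mathscr B(s)\le3+t\mathscr B(t)$ on $[1,t]$. We use this for $s\le d^\nu$. For larger $s$ we use $\mathscr B(s)\le3\mathscr B(t)$. It follows that
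$$
\sum_{s<t}\Phi(s)\le CL\big(1+t\mathscr B(t)\big).
$$
Since $t\mathscr K(t)\le1$, this proves (D.2). For large $q$, induction with (B.1), (D.1) and (D.2) gives $\mathscr P(t)\lessapprox\eta^{-2}\Phi(t)$. Finally, $\mathscr K(t)\le t^{-2+\kappa/\nu}$. ∎

## E. Lower bounds

A *sign matrix* is a diagonal matrix with entries $\pm1$.

**Lemma E.1.** Let $f$ be the standard target and $1\le n\le d$. Let $\mathcal V\subset\mathbb R^v$ be a random subspace of dimension at most $n$, whose law is invariant under sign matrices. Then $\operatorname{dist}^2(f,\mathcal V)\ge cn^{-\rho}$ with probability at least $1/12$.

*Proof.* Let $\Xi$ be an independent uniform sign matrix, and let $\Pi$ project onto $\mathcal V$. The squared distance has the law of $X=\|(I-\Pi)\Xi f\|^2$. Since $0\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}\le n$,
$$
\mathbb E[X\mid\mathcal V]=\sum_jf_j^2(1-\Pi_{jj})\ge\sum_{n<j\le v}f_j^2\ge cn^{-\rho}.
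$$
A positive semidefinite quadratic form in independent signs has $\mathbb EX^2\le3(\mathbb EX)^2$. Apply the Paley–Zygmund inequality. ∎

### E.1. All algorithms

*Proof of Theorem 3.2(1).* It suffices to bound $P(\theta_t)$ from below with constant probability over $W$ and the data jointly.

Let $\mathcal S$ be the span of the observed features $W^\top x_s$. Let $O$ act as $I$ on $\mathcal S$ and as $-I$ on $\mathcal S^\perp$. Condition on the $x_s$ and the $W^\top x_s$. The conditional mean of $W$ has its rows in $\mathcal S$. The remainder is Gaussian and invariant under right multiplication by orthogonal matrices. So $WO$ has the same conditional law as $W$, and $P(O\theta_t)$ has the same law as $P(\theta_t)$.

The midpoint of $\theta_t$ and $O\theta_t$ lies in $\mathcal S$. Convexity then gives
$$
\Pr\big(P(\theta_t)\ge Y\big)\ge\tfrac12\Pr\big(\operatorname{dist}^2(f,A\mathcal S)\ge Y\big).
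$$
Put $n=\min\{t,d\}$. It remains to bound this squared distance below, with constant probability, by a constant times each of $n^{-\rho}$, $n^{1-\nu}/d$ and, when $t<d/5$, $t^{-2\nu}$.

We use that an $n_1\times n_2$ standard Gaussian matrix has least singular value at least $\sqrt{n_1}-\sqrt{n_2}-u$, with probability at least $1-e^{-u^2/2}$ [23].

*The term $n^{-\rho}$.* Replacing $(W,x_s)$ by $(\Xi W,\Xi x_s)$ preserves the law and maps $A\mathcal S$ to $\Xi A\mathcal S$. So Lemma E.1 applies.

*The term $n^{1-\nu}/d$.* We find a set $J$ of indices, all of order $n$, such that with probability at least $3/4$,
$$
\|(W\theta)_J\|^2\ge c\,(n/d)\|\theta\|^2\qquad\text{for all }\theta\in\mathcal S.
$$
If $t\ge d/5$, take $J=\{j:\frac{r-1}2d<j\le rd\}$ and apply the singular value bound.

Otherwise take $J=\{t+1,\dots,5t\}$. Choose $3t$ orthonormal vectors supported on $J$ and orthogonal to all $x_s$. Given the $x_s$, their images under $W^\top$ are independent of $\mathcal S$. Restricted to $\mathcal S$, they form a $3t\times t$ Gaussian matrix with entries of variance $1/d$. The singular value bound handles large $t$. Almost sure full rank handles bounded $t$.

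With high probability, $\|W_1\|\le2$. Then $P(\theta)\le\frac14$ forces $\|\theta\|\ge\frac14$, by looking at the first coordinate. For such $\theta\in\mathcal S$,
$$
P(\theta)^{1/2}\ge\|(A\theta)_J\|-\|f_J\|\ge c\,(n^{1-\nu}/d)^{1/2}-Cn^{-\rho/2}.
$$
This gives the required bound unless $n^{1-\nu}/d\le Cn^{-\rho}$. In that case the first term already suffices.

*The term $t^{-2\nu}$.* Let $A'$ be the first $2t$ rows of $A$, and put $\Sigma=A'A^\top AA'^\top$. With probability at least $3/4$,
$$
\Sigma\succeq(A'A'^\top)^2\succeq ct^{-2\nu}I,\qquad \|\Sigma\|\le\|A\|_F^4\le C.
$$
Given $W$, the projection of $A\mathcal S$ onto the first $2t$ coordinates is $\Sigma^{1/2}\mathcal U$. Here $\mathcal U$ is a uniform $t$-dimensional subspace of $\mathbb R^{2t}$. Since $\mathcal U$ and $\mathcal U^\perp$ have the same law, with conditional probability at least $1/2$ we have
$$
\operatorname{dist}^2(f,A\mathcal S)\ge\tfrac12\lambda_{\min}(\Sigma)\,\|\Sigma^{-1/2}f_{\le2t}\|^2\ge ct^{-2\nu}.\qquad∎
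$$

### E.2. Linear methods

With matrix coefficients, the iterate is no longer a polynomial in the Hessian. We instead vary the variance of a single data coordinate. Fix a small $\sigma>0$, depending on $\ell$ and $\epsilon$, and put
$$
n=\lceil t^{(2+3\sigma)/\nu}\rceil,\qquad \Lambda=n^{-\nu},\qquad r_1=t^{-2-2\sigma}.
$$
Call a set $\mathcal E\subset(r_1,1)$ *large* if it has length at least $1/4$ and $\int_{\mathcal E}d\lambda/\lambda\ge(2+\sigma)\log t$.

**Lemma E.2.** Let $F$ be a polynomial of degree at most $2t$, with $|F|\le1$ on a large set $\mathcal E$.

1. $|F(\lambda)|\le e$ for all complex $|\lambda|\le r_1$.
2. Suppose $X=|F(0)|+\Lambda|F'(0)|\ge d^{-C_1}$ for a fixed $C_1$. Then $|F|\ge c_1X$ on at least $9/10$ of $[\Lambda/2,\Lambda]$, where $c_1>0$ depends only on $C_1,\ell,\sigma$.

*Proof.* Let $\mathsf M(s)=\max_{|\lambda|=s}|F(\lambda)|$. The set $\mathcal E$ contains $2t+1$ points spaced at least $1/(24t)$ apart. Lagrange interpolation at these points gives $\log\mathsf M(1)\le Ct$.

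Beurling's theorem [25] states the following for an entire function $F$. If $\min_{|\lambda|=s}|F(\lambda)|\le1$ for all $s\in\mathcal E\subset(r_1,1)$, and $\mathsf M(r_1)>1$, then
$$
\log\mathsf M(1)>\tfrac12\exp\Big(\tfrac12\int_{\mathcal E}\frac{ds}s\Big)\log\mathsf M(r_1).
$$
Hence $\log\mathsf M(r_1)\le Ct^{-\sigma/2}\le1$, which is part 1.

Choose a fixed $k\ge1$ with $\ell\sigma k>C_1$. By part 1 and $\Lambda/r_1\le t^{-\sigma}$, the Taylor polynomial of degree $k$ differs from $F$ by $O(t^{-\sigma k})=o(X)$ on $[0,\Lambda]$. By equivalence of norms, its maximum on $[\Lambda/2,\Lambda]$ is at least $c_kX$. By the Remez inequality [26], its supremum on any subset of relative length $1/10$ is at least $40^{-k}$ times that maximum. This proves part 2. ∎

*Proof of Theorem 3.2(2).* Part 1 of the theorem supplies the term $d^{-\min\{\rho,\nu\}}$. For small $\sigma$, it therefore suffices to obtain $cn^{-\rho}$ and $cn^{1-\nu}/d$. We may assume $2n\le d$, since otherwise both are dominated by the capacity term.

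Suppose that $\Pr(\mathscr P(t)>Y)\le c_0$ on every admissible instance. Here $0<Y\le1/100$, and $c_0<1/6$ is small in terms of $\sigma$. We show that $Y\ge cn^{-\rho}$ and $Y\ge cn^{1-\nu}/d$.

Let $J=\{n+1,\dots,2n\}$. Take $\lambda_i=i^{-\nu}$ outside $J$, and independent uniform variances in $[\Lambda/2,\Lambda]$ on $J$. Use either of two targets:

- **(a)** $f=(2n)^{-\alpha-\beta}\mathbf 1_J$;
- **(b)** $f$ is the first basis vector.

All these instances are admissible.

Fix $j\in J$, and freeze $W$, $f$ and the other variances. For $i\in\{1,j\}$, let $F_i(\lambda)$ be the expectation over the data of $(A\theta_t-f)_i^2$ when $\lambda_j=\lambda$, averaged over the two signs of $W_j$. The residual has degree at most $2t$ in the entries of $A$. The sign average removes odd powers of $\sqrt\lambda$. So $F_i$ is a polynomial of degree at most $2t$ in $\lambda$.

For every $\lambda\in(r_1,1)$, the instance becomes admissible after a permutation of coordinates. To see this, choose $1\le k<n$ with $(k+1)^{-\nu}\le\lambda\le k^{-\nu}$. Exchange coordinates $j$ and $n+1$. Then move coordinate $n+1$ to position $k+1$, shifting the intermediate coordinates by one.

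A permutation does not change the law of $\mathscr P(t)$. Hence $\Pr(F_1(\lambda)+F_j(\lambda)>Y)\le2c_0$ for each such $\lambda$. By Fubini's theorem and Markov's inequality, the set $\{\lambda\in(r_1,1):F_1+F_j\le Y\}$ is large with probability at least $0.99$.

For target (a), $F_j(0)=f_j^2\ge X_0$, where $X_0=cn^{-\rho-1}$.

For target (b), let $\bar\theta$ be the mean of $\theta_t$ over the data at $\lambda=0$. It does not depend on $W_j$. Lemma E.2(1), applied to $F_1/Y$, gives
$$
(\langle W_1,\bar\theta\rangle-1)^2\le F_1(0)\le eY\le\tfrac14.
$$
So $\|\bar\theta\|\ge\frac14$ when $\|W_1\|\le2$. Also $F_j'(0)\ge\langle W_j,\bar\theta\rangle^2\ge c\|\bar\theta\|^2/d$ with probability $0.99$. On these events $\Lambda F_j'(0)\ge X_0$, where now $X_0=c\Lambda/d$.

For either target, Lemma E.2(2) gives $F_j(\lambda_j)\ge c_1X_0$ with probability at least $0.97\cdot0.9$. Undoing the sign average costs at most a factor of two in probability. So each $j\in J$ contributes at least $c_1X_0$ to $\mathscr P(t)$ with probability at least $1/3$. With probability at least $1/6$, at least $n/6$ coordinates do so. Since $c_0<1/6$, we conclude that $Y\ge c_1X_0n/6$. ∎

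### E.3. Algorithms without optimizer state

*Proof of Theorem 3.2(3).* Write $\gamma_i$ for the diagonal entries of $\Gamma$.

**Step 1: stability bounds the learning rates.** Here $U_1=A\Gamma A^\top$, and (B.1) gives $Q_{s+1}\ge\|U_1\|_F^2Q_s$. The entry $X=(U_1)_{12}$ satisfies
$$
\mathbb EX^2=2^{-\nu}d^{-2}\sum_i\gamma_i^2,\qquad \mathbb EX^4\le9(\mathbb EX^2)^2.
$$
If $\mathbb EX^2\ge4$, the Paley–Zygmund inequality gives $Q_t\ge2^t$ with probability at least $1/36$. This contradicts stability. Hence $\sum_i\gamma_i^2\le Cd^2$.

**Step 2: most modes have weak feedback.** Fix a small $\sigma>0$ and put $n=\lceil(d^\sigma t\sqrt d)^{1/\nu}\rceil$. It suffices to prove $\mathscr P(t)\ge c(nL^3)^{-\rho}$. If $nL^3>d$, this follows from part 1 of the theorem, so assume $nL^3\le d$.

Let $\mathcal I$ be spanned by the first $n$ basis vectors and by the columns of $A$ that belong to the $n$ largest $|\gamma_i|$. Let $\Pi$ project onto $\mathcal I^\perp$. Step 1 shows that $\sum_i|\gamma_i|\le Cd^{3/2}$, and that all other $|\gamma_i|$ are at most $Cd/\sqrt n$.

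For a standard Gaussian matrix $Z$ and fixed matrices $B_1,B_2$, we have [24, Prop. 10.1]
$$
\mathbb E\|B_1ZB_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.
$$
Apply this to $A|\Gamma|^{1/2}$ with the first $n$ rows and the $n$ selected columns removed. With probability at least $0.99$, we obtain
$$
\big\|\Pi A|\Gamma|^{1/2}\big\|^2\le Cn^{-\nu}\sqrt d\le Cd^{-\sigma}/t,\qquad \|A\|\le C.\tag{E.1}
$$

Put $\Psi=(I+\Pi G\Pi)^{-1}\Pi G$. Projecting the identity $(I+G)V=-(1-w)^{-1-\delta}f$ by $\Pi$ gives
$$
\Pi V_t=-\omega_t\Pi f+\sum_{k=1}^t\omega_{t-k}\Psi_k\Pi f-\sum_{k=1}^t\Psi_k(I-\Pi)V_{t-k}.\tag{E.2}
$$
Since $G_k=A\Gamma(I-\Delta)^{k-1}A^\top$, (E.1) implies $\sum_{k\le t}\|\Pi G_k\Pi\|\le Cd^{-\sigma}$. A Neumann series gives the same bound for $\sum_{k\le t}\|\Psi_k\Pi\|$. So the first sum in (E.2) has norm at most $C\omega_td^{-\sigma}n^{-\rho/2}$.

**Step 3: the other modes act through a small subspace.** In the variable $\zeta=1/w$, we have $G=A\Gamma(\zeta I-I+\Delta)^{-1}A^\top$. Let $\mathcal C$ be the curve at distance $1/t$ from $[0,1]$. On and outside $\mathcal C$, (E.1) gives $\|\Pi G\Pi\|\le\frac12$. So $\Psi$ is analytic there, $\|\Psi\|\le Ctd$, and
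$$
\Psi_k=\frac1{2\pi i}\oint_{\mathcal C}\zeta^{k-1}\Psi\,d\zeta.
$$
Cut $\mathcal C$ into $O(\log t)$ arcs, with lengths proportional to their distance from $1$. This can be done so that each arc lies in a disc whose double is contained in $|\zeta|\le1+2/t$. On the doubled disc, $|\zeta^{k-1}|\le e^2$ for all $k\le t$. Hence on each arc, $\zeta^{k-1}$ is within $C2^{-i_0}$ of a polynomial of degree $i_0$.

Consequently, every $\Psi_k$ with $k\le t$ is within $Ctd\,2^{-i_0}$ of one fixed real linear space $\mathcal M$ of matrices. This space is spanned by the real and imaginary parts of the integrals $\int_{\rm arc}\zeta^i\Psi\,d\zeta$, $0\le i\le i_0$. Take $i_0=\lceil C_2L\rceil$ with $C_2$ large, so that $\dim\mathcal M=O(L^2)$. Define
$$
\mathcal V=\mathcal I+\operatorname{span}\{Bx:B\in\mathcal M,\ x\in\mathcal I\}.
$$
Then $\dim\mathcal V\le nL^3$. On the stability event, $\|V_s\|\le\omega_t\sqrt d$ for $s\le t$. So for large $C_2$, the last sum in (E.2) is within $\omega_td^{-\rho}$ of $\mathcal V$. Therefore
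$$
\mathscr P(t)^{1/2}\ge\|V_t\|/\omega_t\ge\operatorname{dist}(f,\mathcal V)-Cd^{-\sigma}n^{-\rho/2}-d^{-\rho}.
$$

Set $\mathcal V=\{0\}$ when (E.1) fails. Replacing $W$ by $\Xi W$ preserves (E.1) and maps $\mathcal V$ to $\Xi\mathcal V$. By Lemma E.1, $\operatorname{dist}(f,\mathcal V)\ge c(nL^3)^{-\rho/2}$ with probability at least $1/12$. This dominates both error terms. All three events hold together with probability at least $1/12-0.02$. ∎

## F. Compute-optimal curves

Take $\kappa=\kappa^\star$ and $t=d^\ell$. The bound in Theorem 3.1(1) is $\mathfrak f^{-e(\ell)+o(1)}$, where
$$
e(\ell)=\frac1{1+\ell}\min\Big\{\frac{\ell\kappa\bar\rho}\nu,\ \ 1+\ell\kappa\Big(1-\frac1\nu\Big),\ \ \min\{\rho,\nu\}\Big\}.
$$
After division by $1+\ell$, the first entry increases in $\ell$ and the third decreases. The second is nonincreasing for $\nu\le2$ and increasing for $\nu>2$.

- If $\rho\le\nu$, the second entry can be dropped. The first and third meet at $\ell=\nu/\kappa$.
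- If $\rho>\nu$ and $\nu>2$, the maximum is where the second and third meet, again at $\ell=\nu/\kappa$.
- If $\rho>\nu$ and $\nu\le2$, the maximum is where the first and second meet, at $\ell=1/(\bar\rho+1-\nu)$.

This gives the first table of Section 4.1. For $\nu\le2$, Theorem 3.2(1) yields the same function $e(\ell)$. For $\nu>2$, Theorem 3.2(2) yields it with $\rho$ in place of $\bar\rho$, which does not change the maximum.

For Het-SGD with $\rho\le\nu$, Theorems 3.1(3), 3.2(1) and 3.2(3) show that the optimum is the first regime in which the capacity term is reached. This is $\ell=\max\{1,\nu-\frac12\}$, and the exponent is $\rho/\max\{2,\nu+\frac12\}$.
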